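\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Iin}{I_{\mathrm{in}}}
\newcommand{\Iout}{I_{\mathrm{out}}}
\newcommand{\ba}{\bm a}\newcommand{\bg}{\bm g}\newcommand{\bh}{\bm h}
\newcommand{\bp}{\bm p}\newcommand{\bu}{\bm u}\newcommand{\bv}{\bm v}
\newcommand{\bx}{\bm x}\newcommand{\by}{\bm y}\newcommand{\bz}{\bm z}
\newcommand{\bA}{\bm A}\newcommand{\xs}{\bm x_\star}

\begin{document}

\title{Robust Phase Retrieval by Alternating Minimization: Finite Termination and the Exact Basin of Attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
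\maketitle

\begin{abstract}
The Robust-AM algorithm of Kim and Lee recovers a real signal from amplitudes with outliers by alternating between sign estimation and least absolute deviation (LAD) regression. For Gaussian measurements, and outliers with a fixed support and adversarial values, it is known to converge linearly if the outlier fraction $\eta$ is at most $1/4$ and the initial relative error is at most $\sin(0.08)$. We determine its exact basin of attraction for every $\eta<1/2$. There is an explicit angle $\theta_\eta$ such that, from any smaller initial angle and with $O(d)$ measurements, Robust-AM returns the signal exactly after a number of iterations that does not depend on the dimension $d$. From any larger angle, suitable outliers trap it at a wrong point. For instance, $\theta_{1/4}\approx1.12$, and one iteration suffices throughout the previously known regime. The guarantee is uniform over signals and stable under dense noise and inexact inner solvers. Near the signal, its sample complexity $d/(1-2\eta)^2$ is optimal in order for this algorithm. We also show that a screened Robust-AM step with spectral starting points recovers the signal in polynomial time from $O(d)$ measurements for each $\eta<1/2$.
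\end{abstract}

\section{Introduction}

In phase retrieval one observes the magnitudes of linear measurements of a signal $\xs\in\R^d$, but not their signs. In imaging systems some of these magnitudes are grossly wrong \cite{weller}. We study the model
\begin{equation}\label{eq:model}
b_i=\begin{cases}|\ip{\ba_i}{\xs}|+\zeta_i,& i\in\Iin,\\ \xi_i,& i\in\Iout,\end{cases}
\end{equation}
where $\ba_1,\dots,\ba_m\in\R^d$ are known and the partition $[m]=\Iin\cup\Iout$ is unknown. The outliers $\xi_i$ are arbitrary and make up a fraction $\eta=|\Iout|/m$ of the data. The dense noise has level $\sigma=\frac1m\sum_{i\in\Iin}|\zeta_i|$, and our main interest is in $\sigma=0$.

Several algorithms provably solve this problem for Gaussian measurements. RobustPhaseMax \cite{hand} and Median-RWF \cite{zhang} tolerate a small unspecified fraction of outliers. Duchi and Ruan \cite{duchi} applied the prox-linear method to the LAD loss for squared amplitudes. They proved local quadratic convergence and gave a spectral initialization for $\eta<1/4$. Charisopoulos et al.\ \cite{charisopoulos} carried the local analysis to all $\eta<1/2$, in a neighborhood whose relative radius is an unspecified multiple of $1-2\eta$. Inexact prox-linear steps were analyzed in \cite{zheng}. When the support is also adversarial, Huang, Li, and Xu \cite{huang} found the breakdown fraction $0.2043$ of the global minimizer of the amplitude LAD loss. Recent work on heavy tails and contamination \cite{das,li} gives error bounds that grow with the contamination level, rather than exact recovery.

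The work closest to ours is that of Kim and Lee \cite{kimlee}. Their Robust-AM replaces the least squares step of the Gerchberg--Saxton iteration \cite{gs} by LAD regression. Their main theorem assumes $\eta\le1/4$, $m\gtrsim d$, and an initial relative error of at most $\sin(2/25)$. It concludes that the error contracts by a factor $\nu_\eta<9/10$ per iteration. In their experiments, however, Robust-AM also succeeds at $\eta=0.3$ and takes fewer iterations than the quadratically convergent prox-linear method.

We prove a sharp form of their theorem, for the same algorithm and outlier model. Robust-AM terminates at the signal after a bounded number of iterations whenever its initial angle to the signal is below an explicit $\theta_\eta$ (Theorem~\ref{thm:main}). It can fail from every direction beyond $\theta_\eta$ (Theorem~\ref{thm:converse}). We do not know of an earlier exact basin of attraction for a robust phase retrieval algorithm. Since the initializations in \cite{zhang,duchi} do not cover $\eta>1/4$, we also supply a complete procedure for every $\eta<1/2$ (Theorem~\ref{thm:screen}). Table~\ref{tab:compare} summarizes the comparison.

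\begin{table}[ht]
\centering
\caption{Local guarantees for Gaussian measurements. Angles are in radians.}
\label{tab:compare}
\begin{tabular}{lccc}
\toprule
Method & Outlier fraction & Basin & Outer iterations for accuracy $\epsilon$\\
\midrule
Median-RWF \cite{zhang} & small constant & small constant radius & $O(\log(1/\epsilon))$\\
Prox-linear \cite{duchi,charisopoulos} & $\eta<1/2$ & radius $c(1-2\eta)$ & $O(\log\log(1/\epsilon))$\\
Robust-AM \cite{kimlee} & $\eta\le1/4$ & radius $\sin(0.08)$ & $O(\log(1/\epsilon))$\\
Robust-AM (this paper) & $\eta<1/2$ & angle $\theta_\eta$, sharp & $O(1)$, with exact output\\
\bottomrule
\end{tabular}
\end{table}

Our starting point is that a wrongly estimated sign is one more outlier, and that LAD regression corrects sparse errors exactly \cite{candestao}. This gives recovery in one step near the signal. Farther away, we pass to the population objective and return to the sample by a variational principle \cite{ekeland}, a strategy used for the squared amplitude loss in \cite{davis}. Like \cite{kimlee}, we describe the sign errors by the wedges of \cite{tan}. The main new ingredient is a rotation inequality for the population gradient. It shows that outliers can stop the angle from decreasing only if they can create a fixed point at that angle.

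\noindent\textbf{Notation:} Vectors are bold, $d\ge2$, and $\|\cdot\|$ is the Euclidean or the operator norm. The matrix $\bA$ has rows $\ba_i^{\mathsf T}$, and $\bg\sim\mathrm{Normal}(\bm0,\bm I_d)$. We put $\sign(0)=1$, $s_{\bu}(\ba)=\sign\ip{\ba}{\bu}$, $t_+=\max(t,0)$, and $\dist(\bx,\xs)=\min_\pm\|\bx\pm\xs\|$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

\section{Robust Alternating Minimization}\label{sec:alg}

Given an estimate $\bu$ of the signal, attach its signs to the data and form the convex function
\[
f_{\bu}(\bx)=\frac1m\sum_{i=1}^m\bigl|\ip{\ba_i}{\bx}-s_{\bu}(\ba_i)\,b_i\bigr|.
\]
Robust-AM \cite{kimlee} is the iteration
\begin{equation}\label{eq:am}
\bx_{k+1}\in\operatorname*{argmin}_{\bx\in\R^d}f_{\bx_k}(\bx).
\end{equation}
Each step is a linear program. It depends on $\bx_k$ only through its direction, so the basin of attraction is naturally described by an angle.

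For Theorem~\ref{thm:screen} alone we use a \emph{screened step}. For a unit vector $\bu$ and a level $L>0$, it solves
\begin{equation}\label{eq:screen}
\min_{\bx\in\R^d}\ \frac1m\sum_{i:\,|\ip{\ba_i}{\bu}|\ge L}\bigl|\ip{\ba_i}{\bx}-s_{\bu}(\ba_i)\,b_i\bigr|.
\end{equation}
Dropping measurements with unreliable signs is an idea from truncated amplitude flow \cite{taf}. Our rule does not look at $b_i$, so for a given $\bu$ the outlier values have no influence on which measurements are kept.

\section{Theoretical Results}

We use the model of \cite{kimlee} with a wider range of $\eta$.

\noindent\textbf{Assumption 1:} The entries of $\bA$ are independent standard normal variables.

\noindent\textbf{Assumption 2:} The set $\Iout$ does not depend on $\bA$, and $\eta<1/2$. The values $\xi_i$ and $\zeta_i$ may depend on $\bA$, $\xs$, and $\bx_0$.

\noindent\textbf{Assumption 3:} The iterates obey $f_{\bx_k}(\bx_{k+1})\le\min f_{\bx_k}+\epsilon_k$ for $k\ge0$. We write $\epsilon_{\max}=\sup_k\epsilon_k$.

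Let $\kappa=\eta/(1-\eta)$ be the ratio of outliers to inliers, and note that $1-\kappa\ge1-2\eta$. Define $K(0)=1$ and
\begin{equation}\label{eq:K}
K(\theta)=\min_{0\le\tau\le1}\left(1-\frac{4\tau(1-\tau)}{1+(1-\tau^2)^2\cot^2\theta}\right)^{1/2},\qquad 0<\theta\le\frac\pi2 .
\end{equation}
By Lemma~\ref{lem:K} below, $K$ decreases continuously and strictly from $1$ to $0$. The \emph{critical angle} $\theta_\eta$ is the solution of $K(\theta_\eta)=\kappa$. Equivalently,
\[
\cot^2\theta_\eta=\max_{0\le\tau<1}\frac{4(1-\eta)^2\tau(1-\tau)-(1-2\eta)}{(1-2\eta)(1-\tau^2)^2}.
\]

\begin{theorem}\label{thm:main}
Let Assumptions 1--3 hold, let $0<\Delta\le1-\kappa$, and let $m\ge Cd/\Delta^2$. With probability at least $1-\exp(-c\Delta^2m)$, the following holds simultaneously for all nonzero $\xs,\bx_0$ and all values $\xi_i,\zeta_i$. Let $\theta_0\in[0,\pi/2]$ be the angle between $\bx_0$ and the line spanned by $\xs$.
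\begin{enumerate}
\item[(a)] If $2\sin(\theta_0/2)\le1-\kappa-\Delta$, then $\dist(\bx_1,\xs)\le4(\epsilon_0+2\sigma)/\Delta$.
\item[(b)] If $K(\theta_0)\ge\kappa+\Delta$ and $\epsilon_{\max}+2\sigma\le(1-2\eta)\Delta^2\|\xs\|/400$, then
\[
\dist(\bx_{k+1},\xs)\le\frac{12(\epsilon_k+2\sigma)}{1-2\eta}\qquad\text{for all }k\ge k_\star:=\left\lceil\log_{3/2}\frac{2(1-\kappa)}{\Delta}\right\rceil .
\]
\end{enumerate}
In particular, if $\sigma=\epsilon_{\max}=0$, the recovery is exact after one iteration in case (a) and after $k_\star+1$ iterations in case (b).
\end{theorem}

Part (b) covers every $\theta_0<\theta_\eta$, and by Lemma~\ref{lem:K} one may take $\Delta=\frac7{16}(\theta_\eta-\theta_0)$. Without outliers, the basin consists of all directions that are not orthogonal to $\xs$, at the price $m\gtrsim d/\cos^2\theta_0$. Table~\ref{tab:angles} lists some values.

Part (a) already contains the main theorem of \cite{kimlee}. Their hypotheses give $\kappa\le1/3$ and $\theta_0\le0.08$, so $\Delta=1/2$ is admissible. Applying (a) at each iteration yields their bound $\nu_\eta^k\dist(\bx_0,\xs)+\lambda_\eta\epsilon_{\max}$ with $\nu_\eta=0$ and $\lambda_\eta=8$. Since the number of linear programs no longer depends on the accuracy, one factor $\log(1/\epsilon)$ also disappears from their cost estimates.

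\begin{table}[ht]
\centering
\caption{Admissible initial angles in radians (rounded).}
\label{tab:angles}
\begin{tabular}{lcccccc}
\toprule
$\eta$ & $0$ & $0.1$ & $0.25$ & $0.3$ & $0.4$ & $0.45$\\
\midrule
Linear convergence \cite{kimlee} & $0.08$ & $0.08$ & $0.08$ & -- & -- & --\\
One step, $2\arcsin\frac{1-\kappa}2$ & $\pi/3$ & $0.92$ & $0.68$ & $0.58$ & $0.33$ & $0.18$\\
Critical angle $\theta_\eta$ & $\pi/2$ & $1.42$ & $1.12$ & $0.98$ & $0.62$ & $0.35$\\
\bottomrule
\end{tabular}
\end{table}

The next result gives the matching lower bounds.

\begin{theorem}\label{thm:converse}
Let Assumptions 1 and 2 hold with $\sigma=0$, and consider the exact iteration \eqref{eq:am}.
\begin{enumerate}
\item[(a)] Let $0<\Delta\le\kappa$ and $m\ge Cd/\Delta^2$. With probability at least $1-\exp(-c\Delta^2m)$, the following holds for all $\xs\ne\bm0$ and all unit vectors $\bv$ whose angle $\theta\le\pi/2$ to $\xs$ satisfies $K(\theta)\le\kappa-\Delta$. There is a positive multiple $\bz$ of $\bv$ such that, for the outliers $\xi_i=|\ip{\ba_i}{\bz}|$, every $\bx_0$ within angle $\Delta/4$ of $\bv$ leads to $\bx_k=\bz$ for all $k\ge1$.
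\item[(b)] Let $d\le m\le cd/(1-2\eta)^2$. With probability at least $1-C/d$, for every $\xs$ there are outlier values for which $\xs$ is not a fixed point of \eqref{eq:am}.
\end{enumerate}
\end{theorem}

Thus no amount of oversampling enlarges the basin beyond $\theta_\eta$. Moreover, for $\theta_0\le(1-\kappa)/2$, Theorem~\ref{thm:main}(a) requires $m\gtrsim d/(1-2\eta)^2$, and Theorem~\ref{thm:converse}(b) shows that this order is necessary.

Finally, screening removes the traps and makes a weakly correlated start sufficient. For $t\in\R$ let
\[
\bm M_t=\frac1m\sum_{i=1}^m\one_{\{b_i>t\}}\,(\ba_i\ba_i^{\mathsf T}-\bm I_d).
\]
This family contains at most $m+1$ distinct matrices.

\begin{theorem}\label{thm:screen}
Let Assumptions 1 and 2 hold with $\sigma=0$, and let $0<\theta<\pi/2$. There are $L,C',c'>0$, depending only on $\eta$ and $\theta$, such that for $m\ge C'd$ the following holds with probability at least $1-e^{-c'm}$, for all $\xs\ne\bm0$ and all outlier values.
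\begin{enumerate}
\item[(a)] For every unit $\bu$ with $\angle(\bu,\xs)\le\theta$, the unique solution of \eqref{eq:screen} is $\xs$.
\item[(b)] Let $n=\lceil144^2/(1-2\eta)^2\rceil$ and $\cos^2\theta=(1-2\eta)/(24n)$. Solve \eqref{eq:screen} for each of the $\min(n,d)$ leading eigenvectors $\bu$ of each $\bm M_t$. A solution that satisfies the largest number of the equations $|\ip{\ba_i}{\bx}|=b_i$ equals $\pm\xs$.
\end{enumerate}
\end{theorem}

The range $\eta<1/2$ cannot be extended by any method, since at $\eta=1/2$ two signals can each explain half of the data. The constant $C'$ in part (b) is very large, so this part is a statement about polynomial-time solvability and not a practical proposal.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

The problem is scale invariant, and the data do not change when $\xs$ is negated. We therefore assume that $\|\xs\|=1$ and $\angle(\bx_0,\xs)=\theta_0$. Write $\bu_k=\bx_k/\|\bx_k\|$ and $\theta_k=\angle(\bx_k,\xs)$. For a unit vector $\bu$ define the population objectives
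\[
G_{\bu,\bz}(\bx)=\sqrt{\frac\pi2}\;\E\,\Bigl|\ip{\bg}{\bx}-s_{\bu}(\bg)\,|\ip{\bg}{\bz}|\Bigr|,\qquad G_{\bu}=G_{\bu,\xs}.
\]
They are convex, and $G_{\bu,\bz}(\bx)=\|\bx-\bz\|$ when $\bz$ is a positive multiple of $\bu$.

Let $F_{\bu}$ be obtained from $f_{\bu}$ by setting all $\zeta_i$ to zero and multiplying by $\sqrt{\pi/2}/(1-\eta)$, which is less than $3$. Removing the dense noise changes $f_{\bu}$ by at most $\sigma$ at every point. Hence Assumption 3 gives
\begin{equation}\label{eq:approx}
F_{\bu_k}(\bx_{k+1})\le\inf F_{\bu_k}+\bar\epsilon_k,\qquad\bar\epsilon_k:=3(\epsilon_k+2\sigma).
\end{equation}
Apply Lemma~\ref{lem:conc} to $\Iin$ and to $\Iout$ with $\delta=\Delta/72$. On the resulting event, the inlier part of $F_{\bu}$ differs from $G_{\bu}$ by a $9\delta$-Lipschitz function. The outlier part is $(\kappa+9\delta)$-Lipschitz by the triangle inequality, whatever the $\xi_i$ are. Consequently,
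\begin{equation}\label{eq:lip}
F_{\bu}-G_{\bu}\ \text{ is $(\kappa+\Delta/4)$-Lipschitz for every unit vector }\bu .
\end{equation}
The event depends only on $\bA$ and $\Iout$, and the remaining argument is deterministic.

By Lemma~\ref{lem:wedge}, $G_{\bu}$ differs from $G_{\xs}=\|\cdot-\xs\|$ by a $\|\bu-\xs\|$-Lipschitz function. With \eqref{eq:lip} this yields
\begin{equation}\label{eq:sharp}
F_{\bu}(\bx)-F_{\bu}(\xs)\ge\bigl(1-\kappa-\Delta/4-\|\bu-\xs\|\bigr)\,\|\bx-\xs\|.
\end{equation}
Under the hypothesis of (a), the factor in parentheses is at least $3\Delta/4$ for $\bu=\bu_0$, because $\|\bu_0-\xs\|=2\sin(\theta_0/2)$. Part (a) now follows from \eqref{eq:approx}.

For larger angles, \eqref{eq:lip} says that $G_{\bu}$ has a small subgradient at a minimizer of $F_{\bu}$. The following lemma locates all points with this property.

\begin{lemma}\label{lem:key}
Let $\bu$ and $\xs$ be unit vectors at angle $\theta<\pi/2$. Suppose that $\bp\in\partial G_{\bu}(\by)$ and $\|\bp\|<K(\theta)$. Then $\|\by\|\ge(1-\|\bp\|)/2$. Furthermore, either $\by=\xs$, or $\phi=\angle(\by,\xs)$ satisfies
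\begin{equation}\label{eq:key}
\phi<\theta\qquad\text{and}\qquad\theta-\phi\ge K(\phi)-\|\bp\|.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The proof occupies Section~\ref{sec:proofkey}.
\end{IEEEproof}

Assume the hypotheses of (b). They imply $\bar\epsilon_k\le(1-\kappa)\Delta^2/128$. We use the elementary fact that $\|\bx-\by\|<\|\by\|$ implies $\bx\neq\bm 0$ and $\angle(\bx,\by)\le2\|\bx-\by\|/\|\by\|$.

Call $\bx_k$ \emph{near} if $\theta_k\le(1-\kappa)/2$. For a near iterate the factor in \eqref{eq:sharp} is at least $(1-\kappa)/4$, so
\[
\|\bx_{k+1}-\xs\|\le\frac{4\bar\epsilon_k}{1-\kappa}\le\min\left\{\frac{12(\epsilon_k+2\sigma)}{1-2\eta},\ \frac{\Delta^2}{32}\right\}.
\]
This is the claimed bound, and it shows that $\bx_{k+1}$ is near as well. It remains to find a near iterate with index at most $k_\star$.

Put $\kappa'=\kappa+\Delta/2$ and $\Delta_k=K(\theta_k)-\kappa'$. Suppose that $\theta_k<\pi/2$ and $\Delta_k\ge\Delta/2$, as is true for $k=0$. Let $\by$ minimize $F_{\bu_k}(\bx)+\frac\Delta4\|\bx-\bx_{k+1}\|$ over $\bx$. Comparing $\by$ with $\bx_{k+1}$ and using \eqref{eq:approx}, we obtain
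\begin{equation}\label{eq:close}
\|\by-\bx_{k+1}\|\le4\bar\epsilon_k/\Delta\le(1-\kappa)\Delta/32.
\end{equation}
Comparing $\by$ with an arbitrary $\bx$ and using \eqref{eq:lip}, we obtain $G_{\bu_k}(\bx)+\kappa'\|\bx-\by\|\ge G_{\bu_k}(\by)$. By the subdifferential sum rule, some $\bp\in\partial G_{\bu_k}(\by)$ has $\|\bp\|\le\kappa'<K(\theta_k)$. Lemma~\ref{lem:key} gives $\|\by\|\ge(1-\kappa)/4$, and then \eqref{eq:close} gives $\angle(\bx_{k+1},\by)\le\Delta/4$.

If $\by=\xs$, then $\bx_{k+1}$ is near. Otherwise \eqref{eq:key} and Lemma~\ref{lem:K} show that
\[
\theta_k-\phi\ge K(\phi)-\kappa'\ge\Delta_k+\tfrac7{16}(\theta_k-\phi),
\]
that is, $\theta_k-\phi\ge\frac{16}9\Delta_k$. Since $\theta_{k+1}\le\phi+\Delta/4\le\phi+\Delta_k/2$, the angle decreases by at least $\frac{23}{18}\Delta_k$. A second use of Lemma~\ref{lem:K} gives
\[
\Delta_{k+1}\ge\left(1+\tfrac7{16}\cdot\tfrac{23}{18}\right)\Delta_k\ge\tfrac32\Delta_k .
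\]
By induction, if none of $\bx_0,\dots,\bx_k$ is near, then $(3/2)^k\Delta/2\le\Delta_k<1-\kappa$. This forces $k<k_\star$ and proves (b). \hfill$\blacksquare$

\section{Supporting Lemmas}

Let $\mathcal S$ be the family of sets that can be formed from at most five affine half-spaces of $\R^d$ by unions, intersections, and complements.

\begin{lemma}\label{lem:conc}
Fix $I\subset[m]$ and $\delta\in(0,1]$, and let $m\ge Cd/\delta^2$. With probability at least $1-\exp(-c\delta^2m)$,
\begin{equation}\label{eq:conc}
Z:=\sup_{S\in\mathcal S,\ \|\bh\|=1}\left|\frac1m\sum_{i\in I}\Bigl(\one_S(\ba_i)\ip{\ba_i}{\bh}-\E\,\one_S(\bg)\ip{\bg}{\bh}\Bigr)\right|\le\delta .
\end{equation}
On this event, $\frac1m\sum_{i\in I}|\ip{\ba_i}{\bh}|\le\frac{|I|}m\sqrt{2/\pi}+3\delta$ for all unit $\bh$, and for all $\bu,\bz$ the function
\begin{equation}\label{eq:dev}
\bx\mapsto\frac1m\sum_{i\in I}\Bigl|\ip{\ba_i}{\bx}-s_{\bu}(\ba_i)|\ip{\ba_i}{\bz}|\Bigr|-\frac{|I|}m\sqrt{\frac2\pi}\,G_{\bu,\bz}(\bx)
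\end{equation}
is $3\delta$-Lipschitz.
\end{lemma}
\begin{IEEEproof}
Half-spaces have VC dimension $d+1$, so the Sauer--Shelah lemma shows that $\mathcal S$ has VC dimension $O(d)$. Hence, for every probability measure $\mu$ and $t\in(0,1)$, the indicators of $\mathcal S$ have a $t$-net in $L_2(\mu)$ of size at most $(2/t)^{Cd}$ \cite[Thm.~8.3.18]{vershynin}.

Condition on $\bA$, and let $T$ be the set of all vectors $(\one_S(\ba_i)\ip{\ba_i}{\bh})_{i\in I}$. It contains $\bm0$ and lies in the ball of radius $\|\bA\|$. Choose a $t$-net of the unit sphere. For each of its points $\bh'$, choose a $t$-net of $\mathcal S$ for the measure with masses proportional to $\ip{\ba_i}{\bh'}^2$, $i\in I$. This produces a $2t\|\bA\|$-net of $T$ of size at most $(3/t)^{Cd}$. For a vector $\bm\omega$ of independent random signs, Dudley's inequality \cite[Thm.~8.1.6]{vershynin} then gives
\[
\Prob_{\bm\omega}\Bigl(\sup_{\bv\in T}|\ip{\bm\omega}{\bv}|>C\|\bA\|(\sqrt d+s)\Bigr)\le2e^{-s^2},\qquad s\ge0 .
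\]
For $d\le q\le m$ we have $(\E\|\bA\|^q)^{1/q}\le C\sqrt m$. Integrating the tail bound and applying symmetrization, we find $(\E Z^q)^{1/q}\le C\sqrt{q/m}$. Markov's inequality with $q=c\delta^2m$ proves \eqref{eq:conc}.

Since $\R^d\in\mathcal S$, the bound \eqref{eq:conc} holds with $2\cdot\one_S-1$ in place of $\one_S$ and $3\delta$ in place of $\delta$. Taking $S=\{\ba:\ip{\ba}{\bh}\ge0\}$ gives the first consequence. For the second, note that $S_{\bx}=\{\ba:\ip{\ba}{\bx}\ge s_{\bu}(\ba)|\ip{\ba}{\bz}|\}$ is formed from the three half-spaces with normals $\bu$ and $\bx\pm\bz$. Along a line with unit direction $\bh$, the absolute residual of $\ba$ has derivative $(2\cdot\one_{S_{\bx}}(\ba)-1)\ip{\ba}{\bh}$ almost everywhere. Integrating along the line proves the claim about \eqref{eq:dev}.
\end{IEEEproof}

\begin{lemma}\label{lem:wedge}
Let $\bu,\bv$ be unit vectors at angle $\omega$, and let $W=\{\ba:s_{\bu}(\ba)\ne s_{\bv}(\ba)\}$ be their wedge. For every unit $\bh$,
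\[
\sqrt{\pi/2}\;\E\,\one_W(\bg)|\ip{\bg}{\bh}|\le\sin(\omega/2).
\]
Consequently $G_{\bu,\bz}-G_{\bv,\bz}$ is Lipschitz with constant $2\sin(\omega/2)=\|\bu-\bv\|\le\omega$, for every $\bz$.
\end{lemma}
\begin{IEEEproof}
In suitable coordinates, $W=\{|g_1|\cos(\omega/2)<|g_2|\sin(\omega/2)\}$ up to a null set. Put $q(g_2)=\Prob(W\mid g_2)$, and condition on $g_2,\dots,g_d$. Averaging over the sign of $g_1$ turns $|\ip{\bg}{\bh}|$ into $\max\{|g_1h_1|,|\sum_{j>1}g_jh_j|\}$. This is nondecreasing in $|g_1|$, whereas $\one_W$ is nonincreasing. Chebyshev's association inequality gives the first step in
\[
\E\,\one_W|\ip{\bg}{\bh}|\le\E\,q(g_2)|\ip{\bg}{\bh}|\le\E\,q(g_2)|g_2|=\E\,\one_W|g_2|=\sqrt{2/\pi}\,\sin(\omega/2).
\]
The second step is the Hardy--Littlewood rearrangement inequality, since $|\ip{\bg}{\bh}|$ has the law of $|g_2|$ and $q$ is nondecreasing in $|g_2|$. The last step is an integration in polar coordinates. Finally, the integrands of $G_{\bu,\bz}$ and $G_{\bv,\bz}$ agree outside $W$, and each changes by at most $t|\ip{\bg}{\bh}|$ when $\bx$ moves by $t\bh$.
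\end{IEEEproof}

\begin{lemma}\label{lem:K}
The function $K$ is continuous on $[0,\pi/2]$, $K(\pi/2)=0$, and $K(\phi)-K(\theta)\ge\frac7{16}(\theta-\phi)$ for $\phi\le\theta$.
\end{lemma}
\begin{IEEEproof}
Write $B=1-\tau^2$, $N=1+B^2\cot^2\theta$, and $k(\theta,\tau)=(1-4\tau(1-\tau)/N)^{1/2}$. Continuity on $(0,\pi/2]$ is clear, and $k(\pi/2,1/2)=0$. Continuity at $0$ follows from $N\ge2B\cot\theta$, which gives $1-K(\theta)^2\le\tan\theta$.

Fix $\theta\in(0,\pi/2)$. Then $0<K(\theta)<1$, and a minimizing $\tau$ lies in $(0,1)$. The first-order condition in $\tau$ reads $1-1/N=(2\tau-1)(1+\tau)/(4\tau^2)$. With $R=2\tau^2-\tau+1$, it implies
\[
\frac1N=\frac R{4\tau^2},\qquad B^2\cot^2\theta=\frac{(2\tau-1)(1+\tau)}R,\qquad K(\theta)^2=\frac{(2\tau-1)(\tau^2-\tau+1)}\tau .
\]
Differentiating $k$ in $\theta$ and substituting these identities gives
\[
-\frac{\partial k}{\partial\theta}=\frac{4\tau(1-\tau)\cot\theta}{K(\theta)N}\cdot\frac{B^2+N-1}N=\sqrt{\frac R{\tau+\tau^4}}\cdot\left(1-\frac{R(2-\tau^2)}4\right).
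\]
The first factor is at least $1$, because $R-\tau-\tau^4=(1-\tau)^2+\tau^2(1-\tau^2)\ge0$. The second is at least $7/16$, because $R(2-\tau^2)\le(\tau^2-\tau+3)^2/4\le9/4$ by the AM--GM inequality. Now $K\le k(\cdot,\tau)$ with equality at $\theta$, so the upper right Dini derivative of $K$ at $\theta$ is at most $-7/16$. This holds throughout $(0,\pi/2)$ and $K$ is continuous, which proves the inequality.
\end{IEEEproof}

For the next lemma let $\|\xs\|=1$ and $\bx\ne\pm\xs$. Then $|\ip{\bg}{\bx}|\ne|\ip{\bg}{\xs}|$ almost surely, so $G_{\bu}$ is differentiable at $\bx$. With $D=\{|\ip{\bg}{\bx}|<|\ip{\bg}{\xs}|\}$,
\begin{equation}\label{eq:grad}
\nabla G_{\bu}(\bx)=\sqrt{\pi/2}\;\E\bigl[\bigl(\one_{D^c}\,s_{\bx}(\bg)-\one_D\,s_{\bu}(\bg)\bigr)\,\bg\bigr].
\end{equation}
We also recall that $\sqrt{\pi/2}\,\E[s_{\bh}(\bg)\bg]=\bh/\|\bh\|$ for $\bh\ne\bm0$.

\begin{lemma}\label{lem:ray}
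Let $\bv$ be a unit vector at angle $\theta\in(0,\pi/2]$ to $\xs$. For $r>0$ put $P=\|r\bv-\xs\|$ and $Q=\|r\bv+\xs\|$. Then
\begin{equation}\label{eq:Gamma}
\bm\Gamma(r):=\nabla G_{\bv}(r\bv)=\frac{r\bv-\xs}P+\frac{r\bv+\xs}Q-\bv,\qquad\text{and}\qquad\min_{r>0}\|\bm\Gamma(r)\|=K(\theta).
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $\bx=r\bv$ we have $(\one_{D^c}-\one_D)s_{\bx}=s_{\bx-\xs}+s_{\bx+\xs}-s_{\bx}$ almost surely, which gives the formula for $\bm\Gamma$. Put $\tau=2r/(P+Q)$. As $r$ ranges over $(0,\infty)$, $\tau$ ranges over $(0,1)$. From $Q^2-P^2=4r\cos\theta$ we get $Q-P=2\tau\cos\theta$. Together with $P^2+Q^2=2r^2+2$, this gives
\[
\frac{r^2}{\tau^2}=\frac{1-\tau^2\cos^2\theta}{1-\tau^2},\qquad PQ=\frac{N\sin^2\theta}{1-\tau^2},\qquad\text{where }N=1+(1-\tau^2)^2\cot^2\theta .
\]
The vector $\bm n=\bm\Gamma(r)+\bv$ therefore satisfies
\[
\|\bm n\|^2=\frac{(P+Q)^2-4}{PQ}=\frac{4\tau^2}N,\qquad\ip{\bm n}{\bv}=\frac{r(P+Q)-(Q-P)\cos\theta}{PQ}=\frac{2\tau}N .
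\]
Hence $\|\bm\Gamma(r)\|^2=1-4\tau(1-\tau)/N$. The minimum in \eqref{eq:K} is attained inside $(0,1)$, and the claim follows.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:key}}\label{sec:proofkey}

Lemma~\ref{lem:ray} bounds the gradient of $G_{\bu}$ on the ray through $\bu$. The outliers might also rotate the iterate around $\xs$, so we need the same bound on the whole cone:
\begin{equation}\label{eq:cone}
\|\nabla G_{\bu}(\bx)\|\ge K(\theta)\qquad\text{if }\bx\notin\{\bm0,\xs\}\text{ and }\angle(\bx,\xs)=\angle(\bu,\xs)=\theta<\pi/2 .
\end{equation}
For $\theta=0$ this is immediate, since then $G_{\bu}=\|\cdot-\xs\|$. Steps 1 and 2 prove it for $\theta>0$, and Steps 3 and 4 deduce the lemma. Write $\bx=r\bv$ with $r>0$ and $\|\bv\|=1$.

\emph{Step 1: A rotation inequality.} We claim that
\begin{equation}\label{eq:rot}
\ip{\nabla G_{\bu}(\bx)}{\bh}\ge\ip{\bm\Gamma(r)}{\bh}\qquad\text{for all }\bh=\lambda_1\bv-\lambda_2\xs\text{ with }\lambda_1,\lambda_2\ge0 .
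\end{equation}
By \eqref{eq:grad}, the difference of the two sides is $\sqrt{\pi/2}$ times the expectation of
\[
X=\one_D\,\bigl(s_{\bv}(\bg)-s_{\bu}(\bg)\bigr)\ip{\bg}{\bh}.
\]
Choose coordinates, adding a dummy one if $d=2$, in which
\[
\xs=\bm e_1,\qquad\bv=\cos\theta\,\bm e_1+\sin\theta\,\bm e_2,\qquad\bu=\cos\theta\,\bm e_1+\sin\theta\,(\cos\psi\,\bm e_2+\sin\psi\,\bm e_3)
\]
for some $\psi\in[0,\pi]$. Since $X$ is almost everywhere even in $\bg$, it suffices to consider $g_1=-\alpha<0$. Write $(g_2,g_3)=\rho(\cos\varphi,\sin\varphi)$ and condition on $\alpha$ and $\rho$, so that $\varphi$ is uniform. With $t=\alpha\cot\theta>0$,
\[
\ip{\bg}{\bv}=(\rho\cos\varphi-t)\sin\theta,\qquad\ip{\bg}{\bu}=(\rho\cos(\varphi-\psi)-t)\sin\theta .
\]
If $\rho<t$, both are negative and $X=0$. If $\rho>t$, they are positive on the arcs of half-length $\beta=\arccos(t/\rho)$ centered at $0$ and at $\psi$, respectively. Define
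\[
q(y)=\one_{\{r\sin\theta\,|y-t|<\alpha\}}\,\bigl(\lambda_1(y-t)\sin\theta+\lambda_2\alpha\bigr)_+,\qquad J(\psi)=\int_{\psi-\beta}^{\psi+\beta}q(\rho\cos\varphi)\,d\varphi .
\]
Then $\one_D\ip{\bg}{\bh}\le q(g_2)$, with equality on the first arc because $g_2\ge t$ there. Hence $\int_0^{2\pi}X\,d\varphi\ge2(J(0)-J(\psi))$.

The function $J$ is Lipschitz, and for almost every $\psi\in[0,\pi]$,
\[
J'(\psi)=q(y_-)-q(y_+),\qquad y_\pm=t\cos\psi\pm\rho\sin\beta\sin\psi .
\]
We have $y_-\le y_+$, and their midpoint is at most $t$, so $|y_+-t|\le|y_--t|$. Thus each of the two factors of $q$ is at least as large at $y_+$ as at $y_-$. It follows that $J'\le0$ and $J(\psi)\le J(0)$, which proves \eqref{eq:rot}.

\emph{Step 2: Proof of \eqref{eq:cone}.} By \eqref{eq:Gamma}, $\bm\Gamma(r)=\lambda_1(r)\bv-\lambda_2(r)\xs$ with
\[
\lambda_1(r)=\frac rP+\frac rQ-1,\qquad\lambda_2(r)=\frac1P-\frac1Q>0 .
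\]
If $\lambda_1(r)\ge0$, take $\bh=\bm\Gamma(r)$ in \eqref{eq:rot}. This gives $\|\nabla G_{\bu}(\bx)\|\ge\|\bm\Gamma(r)\|\ge K(\theta)$.

If $\lambda_1(r)<0$, there is $r'>r$ with $\lambda_1(r')=0$, since $\lambda_1$ tends to $1$ at infinity. A direct computation gives
\[
\frac{d}{dr}\ip{\bm\Gamma(r)}{\xs}=r\sin^2\theta\left(\frac1{P^3}-\frac1{Q^3}\right)>0 .
\]
Taking $\bh=-\xs$ in \eqref{eq:rot}, we conclude that
\[
\|\nabla G_{\bu}(\bx)\|\ge-\ip{\bm\Gamma(r)}{\xs}\ge-\ip{\bm\Gamma(r')}{\xs}=\|\bm\Gamma(r')\|\ge K(\theta).
\]

\emph{Step 3: The point $\by$ lies inside the cone.} If $\theta=0$, then $\|\bp\|<1$ forces $\by=\xs$, and the lemma holds. Let $\theta>0$. For $s\in[0,\theta]$, let $\bu^s$ be the point at angle $s$ from $\xs$ on the great-circle arc from $\xs$ to $\bu$. Let $Y_s$ be the set of minimizers of $G_{\bu^s}-\ip{\bp}{\cdot}$, so that $\by\in Y_\theta$. Since $G_{\bu^s}(\bx)\ge\|\bx\|-1$ and $G_{\bu^s}(\bm0)=1$, each $Y_s$ is nonempty, convex, and contained in the ball of radius $2/(1-\|\bp\|)$.

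For $s\in(0,\theta]$ put $\chi_s(\bx)=\ip{\bx}{\xs}-\|\bx\|\cos s$. At a nonzero root of $\chi_s$, the gradient of $G_{\bu^s}$ has norm at least $K(s)\ge K(\theta)>\|\bp\|$ by \eqref{eq:cone}. At the origin the gradient is $-\bu^s$, which has norm $1$. So $\chi_s$ has no root in $Y_s$, and by convexity of $Y_s$ it has a single sign there.

This sign is locally constant in $s$. Indeed, if $s_j\to s$ and $\bz_j\in Y_{s_j}$, then a subsequence of $(\bz_j)$ converges to a point of $Y_s$, because $G_{\bu^s}(\bx)$ is jointly continuous in $(s,\bx)$. For $s<1-\|\bp\|$, Lemma~\ref{lem:wedge} gives $Y_s=\{\xs\}$, where the sign is positive. It is therefore positive at $s=\theta$, which means that $\by\ne\bm0$ and $\phi<\theta$.

\emph{Step 4: The quantitative bounds.} If $\by\ne\xs$, then $\bp=\nabla G_{\bu}(\by)$. Lemma~\ref{lem:wedge} and \eqref{eq:cone} give
\[
\|\bp\|\ge\|\nabla G_{\bu^\phi}(\by)\|-(\theta-\phi)\ge K(\phi)-(\theta-\phi),
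\]
which is \eqref{eq:key}. For the bound on the norm, we may assume $\|\by\|<1$. By \eqref{eq:grad} at the point $\by$,
\[
\bp+\bu=\sqrt{\pi/2}\;\E\bigl[\one_{D^c}\bigl(s_{\by}(\bg)+s_{\bu}(\bg)\bigr)\bg\bigr].
\]
Up to a null set, $D^c$ is the wedge of the directions of $\xs-\by$ and $\xs+\by$, and their angle is at most $2\arcsin\|\by\|$. Lemma~\ref{lem:wedge} yields $1-\|\bp\|\le\|\bp+\bu\|\le2\|\by\|$. \hfill$\blacksquare$

\section{Proofs of Theorems~\ref{thm:converse} and~\ref{thm:screen}}

\subsection{Proof of Theorem~\ref{thm:converse}}

(a) Normalize $\|\xs\|=1$. By Lemma~\ref{lem:ray} there is $\bz=r\bv$ with $\|\nabla G_{\bv}(\bz)\|=K(\theta)$. As is usual in breakdown arguments (see, e.g., \cite{huang}), the outliers imitate this second signal. On the event used in Section~\ref{sec:proofmain}, the bound for \eqref{eq:dev} applies to $\Iin$ with signal $\xs$ and to $\Iout$ with signal $\bz$. Thus $F_{\bu}-G_{\bu}-\kappa G_{\bu,\bz}$ is $(\Delta/4)$-Lipschitz. Convexity gives $G_{\bv}(\bx)-G_{\bv}(\bz)\ge-K(\theta)\|\bx-\bz\|$, and we have $G_{\bv,\bz}(\bx)=\|\bx-\bz\|$. If $\angle(\bu,\bv)\le\Delta/4$, Lemma~\ref{lem:wedge} therefore yields
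\[
F_{\bu}(\bx)-F_{\bu}(\bz)\ge\Bigl(\kappa-K(\theta)-(1+\kappa)\frac\Delta4-\frac\Delta4\Bigr)\|\bx-\bz\|\ge\frac\Delta4\|\bx-\bz\| .
\]
So $\bz$ is the unique minimizer. This applies to the direction of $\bx_0$ and to that of $\bz$ itself.

(b) It suffices to find $\bh$ with $\sum_i\iota_i|\ip{\ba_i}{\bh}|>0$, where $\iota_i=1$ on $\Iout$ and $\iota_i=-1$ on $\Iin$. Indeed, the choice $\xi_i=s_{\xs}(\ba_i)\ip{\ba_i}{\xs+\bh}$ then gives $f_{\xs}(\xs+\bh)<f_{\xs}(\xs)$.

We may assume that $d$ is large. Let $\bp$ be the first column of $\bA$, and let $\bm B$ consist of the next $\ell=\lfloor d/100\rfloor$ columns. Put $\omega_i=\iota_i\,\sign(p_i)$ and $\bh=(1,\ \bm B^{\mathsf T}\bm\omega/\|\bm B^{\mathsf T}\bm\omega\|,\ \bm0)$. Given $\bp$, the projections of $\bm B$ onto $\bm\omega$ and onto $\bm\omega^\perp$ are independent. Hence $\bA\bh$ has the law of $\by+\mu\bm\omega$, where
\[
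\by=\bp+\bm q,\qquad\mu=\sqrt{V/m}-\ip{\bm\omega}{\bm q}/m,
\]
and $\bp$, $\bm q\sim\mathrm{Normal}(\bm0,\bm I_m)$, and $V\sim\chi^2_\ell$ are independent. With probability $1-O(1/d)$ we have $\sqrt{d/m}/20\le\mu\le1/8$, and then
\[
\iota_i|y_i+\mu\omega_i|\ge\iota_i|y_i|+\mu\bigl(\sign(p_iy_i)-2\cdot\one_{\{|y_i|\le1/8\}}\bigr).
\]
The terms in parentheses are independent and bounded, with mean at least $\frac12-\frac1{4\sqrt\pi}>\frac13$. By Chebyshev's inequality, with probability $1-O(1/d)$ their sum exceeds $m/4$, and
\[
\sum_i\iota_i|y_i|\ge-\frac2{\sqrt\pi}(1-2\eta)m-\frac{\sqrt{dm}}{160}.
\]
The total is then at least $\sqrt{dm}/160-\frac2{\sqrt\pi}(1-2\eta)m$, which is positive if $c$ is small. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:screen}}

Put $\gamma=1-2\eta$ and normalize $\|\xs\|=1$.

(a) Let $S=\{\ba:|\ip{\ba}{\bu}|\ge L\}$, and let $W$ be the wedge of $\bu$ and $\xs$. Inliers outside $W$ have zero residual at $\xs$. For unit $\bh$ and $t>0$, moving from $\xs$ to $\xs+t\bh$ thus raises the objective in \eqref{eq:screen} by at least $t$ times
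\begin{equation}\label{eq:margin}
\frac1m\sum_{i\in\Iin}(\one_S-2\cdot\one_{S\cap W})(\ba_i)\,|\ip{\ba_i}{\bh}|-\frac1m\sum_{i\in\Iout}\one_S(\ba_i)\,|\ip{\ba_i}{\bh}| .
\end{equation}
The conditional mean of $|\ip{\bg}{\bh}|$ given $\ip{\bg}{\bu}$ is nondecreasing in $|\ip{\bg}{\bu}|$, so $\E[\,|\ip{\bg}{\bh}|\mid S]\ge\sqrt{2/\pi}$. The Gaussian tail bound gives $\Prob(W\mid S)\le e^{-L^2\cot^2\theta/2}$, and the Mills ratio bound gives $\E[\ip{\bg}{\bh}^2\mid S]\le L^2+2$. By the Cauchy--Schwarz inequality, the mean of \eqref{eq:margin} is at least
\[
\Prob(S)\Bigl(\gamma\sqrt{2/\pi}-2\sqrt{L^2+2}\;e^{-L^2\cot^2\theta/4}\Bigr)\ge\frac\gamma2\,\Prob(S)
\]
for a large enough $L=L(\eta,\theta)$. After splitting by the sign of $\ip{\ba_i}{\bh}$, all sets in \eqref{eq:margin} belong to $\mathcal S$. Lemma~\ref{lem:conc} therefore bounds its deviation from the mean by $8\delta$, uniformly in $\bu$, $\xs$, and $\bh$. With $\delta=\gamma\Prob(S)/32$, which depends only on $\eta$ and $\theta$, the quantity \eqref{eq:margin} is positive.

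(b) We show that one of the chosen eigenvectors of $\bm M=\bm M_1$ satisfies $\ip{\bu}{\xs}^2\ge\gamma/(24n)$. This is clear for $d\le n$, so let $d>n$. Spectral matrices built by thresholding the data appear in \cite{taf,duchi}. The fact that a Gaussian moment matrix with bounded weights has few large eigenvalues is a familiar tool in agnostic learning; compare \cite{dkktz}. Each event below has probability $1-e^{-c'm}$ when $m\ge C'd$, and we include among them $\|\bA\|\le2\sqrt m$.

With $y_i=\ip{\ba_i}{\xs}$, we have for all outlier values
\[
\xs^{\mathsf T}\bm M\xs\ge\frac1m\sum_{i\in\Iin}(y_i^2-1)+\frac1m\sum_{i\in\Iin}(1-y_i^2)_+-\frac1m\sum_{i\in\Iout}(1-y_i^2)_+ .
\]
Each of the three terms is within $\gamma/30$ of its mean, uniformly in $\xs$. For the first, this is the concentration of a Gaussian sample covariance \cite[Thm.~4.6.1]{vershynin}. For the other two, it follows from Hoeffding's inequality on a $c\gamma$-net of the sphere, since $(1-y^2)_+$ is bounded and $2$-Lipschitz. As $\E(1-y_i^2)_+=\sqrt{2/(\pi e)}>0.48$, we obtain $\xs^{\mathsf T}\bm M\xs\ge\gamma/3$.

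For $\bm U\in\R^{d\times n}$ with orthonormal columns, put $\Psi(\bm U)=\bigl(\sum_i(\|\bm U^{\mathsf T}\ba_i\|-\sqrt n)^2\bigr)^{1/2}$. This is a $1$-Lipschitz function of $\bA$ with mean at most $\sqrt{2m}$, so Gaussian concentration gives $\Prob(\Psi(\bm U)>2\sqrt m)\le e^{-m/6}$. It is also $\|\bA\|$-Lipschitz in $\bm U$ for the Frobenius norm. A union bound over a $1$-net of size $(3\sqrt n)^{dn}$ shows that $\Psi\le4\sqrt m$ everywhere. Hence
\[
\operatorname{tr}(\bm U^{\mathsf T}\bm M\bm U)\le\frac1m\sum_i\bigl|\|\bm U^{\mathsf T}\ba_i\|^2-n\bigr|\le\frac{\Psi^2}m+2\sqrt{\frac nm}\,\Psi\le24\sqrt n .
\]
The $n$th largest eigenvalue of $\bm M$ is therefore at most $24/\sqrt n\le\gamma/6$, and the largest is at most $\|\bA\|^2/m\le4$. For the leading eigenvectors $\bv_1,\dots,\bv_n$ we conclude that
\[
\frac\gamma3\le\xs^{\mathsf T}\bm M\xs\le4\sum_{j\le n}\ip{\bv_j}{\xs}^2+\frac\gamma6,
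\]
which gives the required eigenvector.

By (a), applied to $\xs$ or to $-\xs$, one of the solutions equals $\pm\xs$. It satisfies at least $(1-\eta)m$ equations. Almost surely any $d$ of the $\ba_i$ are linearly independent. A vector $\bx\ne\pm\xs$ satisfies an inlier equation only if $\ba_i$ is orthogonal to $\bx-\xs$ or to $\bx+\xs$. It thus satisfies at most $2(d-1)+\eta m<(1-\eta)m$ equations in all. \hfill$\blacksquare$

\section{Conclusion}

For real Gaussian measurements and a fixed outlier support, the worst-case behavior of Robust-AM is governed by the curve $K(\theta)=\eta/(1-\eta)$. On one side of it the algorithm finds the signal exactly after a dimension-free number of linear programs. On the other side, outliers can hold it at a wrong point indefinitely. Our arguments use real signs and a support chosen independently of the measurement vectors. They do not cover complex or structured measurements, adversarial supports, or random initialization with $O(d)$ measurements.

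\end{document}
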